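# The Price of Limited Acknowledgments in Opportunistic Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The opportunistic routing scheme d-AdaptOR reserves one acknowledgment slot for every neighbor of a transmitter. This paper determines how far that overhead can be reduced. Each transmission is followed by $K$ slots, which receivers may share and in which simultaneous acknowledgments collide. We compare the least expected routing cost under this constraint with the least cost under full acknowledgment, both for a known, time-invariant broadcast model.**

**Over networks of $d+1$ nodes with arbitrarily correlated receptions, the worst-case cost ratio is $(1+o(1))\ln^2 d/(2K)$ whenever $K=o(\ln^2 d)$. For $K$ up to half the degree bound, we also find the worst-case relative excess cost, up to absolute constants, in terms of degree and hop count. If route lengths are unrestricted, a constant ratio requires a number of slots linear in the degree. With independent links and the same range of $K$, the worst-case excess is $e^{-\Theta(\sqrt K)}$.**

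***Index Terms*—Opportunistic routing, control overhead, contention resolution, lower bounds.**

## I. Introduction

An opportunistic router chooses the next relay after learning who has received its packet. The optimal policy of Lott and Teneketzis [2] takes this information as given. Bhorkar, Naghshvar, Javidi, and Rao [1] designed d-AdaptOR to learn that policy, and specified a three-way handshake to collect the information: a data frame, one acknowledgment (ACK) slot per neighbor, and a forwarding message. The overhead does not depend on the network size, but it is linear in the degree. They suggest truncating the candidate list to MAX-NEIGHBOUR nodes, and leave the resulting loss unquantified [1, Sec. V-B].

Truncation is only one way to use $K$ slots. Several neighbors can share a slot, and one neighbor can answer in several slots. We ask how much routing cost is lost when the slots are used in the best possible way.

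Candidate selection is studied in [3], [4]. The closest work on shared slots concerns a single hop. Shah, Mehta, and Yim [5] find the optimal timer scheme for nodes with i.i.d. metrics, each answering at most once. For many nodes, their recursion gives a failure probability of order $1/K$. Splitting algorithms [6] instead use feedback after every slot.

Isolating an arbitrary one of up to $\Delta$ active nodes with constant probability takes $\Theta(\log\Delta)$ slots without collision detection [7], [8]. Known distributions for the number of active nodes are treated in [9], and the corresponding logarithmic gap for one slot in [10], [11]. These results do not distinguish a good relay from a poor one. The $\Omega(\log^2 n)$ bound for radio broadcast [12] needs many sets to be isolated without exception. It does not apply directly to routing, where a failed handshake can be repeated. We know of no earlier tight bound on end-to-end cost in terms of the number of shared slots.

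Our results, all for the collision model of Section II, are as follows.

- On $d+1$ nodes, the worst-case cost ratio is asymptotically $\ln^2 d/(2K)$ for $K=o(\ln^2 d)$. A line network with a common random fade attains this constant.
- With degree at most $\Delta$ and at most $D\ge2$ expected hops on optimal routes, the worst-case relative excess is $\Theta(\log D\log\Delta/K)$ for $K,\log D\le\sqrt\Delta$. Theorem 2 covers all $K\le\Delta/2$, and gives $\Theta(\Delta/K)$ once $D\ge2^\Delta$. Thus the linear overhead of [1] has the best order among constant-ratio guarantees that depend on the degree alone.
- With independent links and $K\le\Delta/2$, the worst-case excess is $e^{-\Theta(\sqrt K)}$, whatever the hop count.

The upper bounds build on sampling at many densities [7], [10], random slot assignment [13], and search over densities [14]. The main lower bounds use a coupling related to Russo's formula [15, Ch. 2].

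Section II gives the model, and Section III describes a shared-slot scheme. Section IV states the main theorems and the lemmas behind them. Section V treats other handshakes, and Section VI concludes. The longer proofs are in the Appendix.

A word on notation: $\log$ has base 2, $x^+=\max\{x,0\}$, $I(\cdot)$ is an indicator, and a maximum over an empty set is 0. The harmonic number $H(n)=\sum_{s=1}^n1/s$ satisfies $H(n)\le\log(n+1)$ and, for $n\ge1$, $H(n)\le1+\ln n$. Constants in $O$, $\Omega$, and $\Theta$ are absolute.

## II. System Model

We use the local broadcast model of [1], [2]. A packet travels from a source $o$ to a destination $d$ in a network with nodes $o,1,\ldots,d$. A transmission by node $i$ costs $c_i>0$. It is received by a random subset $S$ of the neighbors $\mathcal N(i)$, where $i\notin\mathcal N(i)$. The set $S$ has law $P(\cdot|i)$ and is drawn afresh for each transmission. Links are *independent* if, for each $i$, the events $\{j\in S\}$ are independent.

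The *cost* of a packet is the sum of its transmission costs, plus $R>0$ if it is dropped. This equals $R$ minus the net reward in [1]. Let $C^*$ be the least expected cost when the transmitter observes $S$ and may hand the packet to any member of $S$.

A *$K$-slot handshake* is a list of sets $A_1,\ldots,A_K\subseteq\mathcal N(i)$, chosen before the transmission and possibly at random. The nodes of $S\cap A_k$ answer in slot $k$. Node $j$ is *heard* if $S\cap A_k=\{j\}$ for some $k$. Node $i$ then hands the packet to a heard node, which we call a *hop*, or keeps it. The destination acknowledges like any other node, and a node holding the packet may drop it. The handshake of [1] gives each neighbor its own slot.

**Problem (K)** Knowing $P$, choose handshakes and routing decisions to minimize the expected cost, using $K$ slots per transmission.

Let $W_i$ be the optimal cost from node $i$, and put $C_K=W_o\ge C^*$. Both optimization problems are covered by the following result.

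**Fact 1** ([16]). Consider a finite stochastic shortest path problem with positive costs and a terminating action at every state. Its optimal costs are the unique solution of Bellman's equation, and a stationary deterministic policy attaining the minima in that equation is optimal.

Our examples have unit costs, and $R$ is taken so large that optimal policies never drop the packet. Such an $R$ exists because there are finitely many stationary deterministic policies and their costs are affine in $R$.

**Remark.** A learning algorithm cannot do better than one that knows $P$. Every $K$-slot learning algorithm therefore has regret at least $M(C_K-C^*)$ on the first $M$ packets, relative to full acknowledgment.

## III. A Shared-Slot Scheme

### A. Overview

Define scores and weights by
$$U_i=\min\{W_i/W_o,\,1\},\qquad w_{ij}=(U_i-U_j)^+ .$$
The *gain* $G_i$ of a handshake at node $i$ is the largest weight of a heard neighbor. To obtain a large gain, node $i$ forms groups of neighbors according to weight. Each slot tries to isolate a receiver in one group.

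### B. Detailed description

The groups $\Gamma_u\subseteq\mathcal N(i)$ may overlap. The index $u$ ranges over a finite set with counting measure $\mu$, or over an interval with Lebesgue measure $\mu$. Put $z=\int H(|\Gamma_u|)\,\mathrm d\mu$. If $z=0$, the slots are left empty. Otherwise each slot is filled independently in three stages.

1) **Group:** Draw $u$ with density $H(|\Gamma_u|)/z$, and let $n=|\Gamma_u|$.
2) **Size:** Draw $s\in\{1,\ldots,n\}$ with probability $1/(sH(n))$.
3) **Members:** Assign a uniformly random $s$-subset of $\Gamma_u$ to the slot.

**Lemma 1.** *Let $Z\ge z$ be positive. Fix $S$ and a measurable set $\mathcal I$ of indices whose groups all meet $S$. The probability that no member of these groups is heard is at most $\exp(-K\mu(\mathcal I)/Z)$.*

*Proof:* Take a group of size $n$ that meets $S$, and order it at random. Let $q_s$ be the probability that its first member of $S$ is in position $s$. By symmetry, the first $s$ positions contain exactly one member of $S$ with probability $sq_s$. A slot using this group therefore isolates a receiver with probability $\sum_s q_s/H(n)=1/H(n)$. Hence each slot independently draws $u\in\mathcal I$ and isolates a receiver with probability $\mu(\mathcal I)/z$. ■

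### C. Computational issues

The groups used below depend on $P$ only through the scores. By Fact 1, an optimal policy needs just one fixed handshake per node, so the assignment need not be resent with every packet. We use the scheme to bound $C_K$, and do not analyze the time needed to compute or learn the scores.

## IV. Optimal Trade-off Between Overhead and Cost

Let $\rho(K,d)$ be the supremum of $C_K/C^*$ over all networks with $d+1$ nodes.

**Theorem 1.** *As $d\to\infty$, uniformly in $K\ge1$,*
$$(1-o(1))\frac{\ln^2d}{2K}\ \le\ \rho(K,d)\ \le\ (1+o(1))\left(1+\frac{\ln^2d}{2K}\right).$$

For integers $\Delta,D\ge2$, consider the networks in which every node has at most $\Delta$ neighbors and some optimal full-acknowledgment policy makes at most $D$ hops in expectation. Let $\mathcal E=\mathcal E(K,\Delta,D)$ be the supremum of $C_K/C^*-1$ over these networks. Let $\mathcal E^{\rm ind}$ be the same supremum restricted to independent links. Put
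$$L=\min\{\Delta,\lceil\log 2D\rceil\},\qquad h(x)=x\log(4\Delta/x).$$
On $[1,\Delta]$, the function $h$ is increasing, $h(x)/x$ is decreasing, and $h(x)\ge2x$.

**Theorem 2.** *For $1\le K\le\Delta/2$,*
$$\mathcal E=\Theta\left(\frac LK\,\log\frac{4\Delta}{\max\{K,L\}}\right).$$
*Moreover, $\mathcal E>0$ for every $K<\Delta$.*

**Theorem 3.** *For $1\le K\le\Delta/2$,*
$$e^{-8\sqrt K}\ \le\ \mathcal E^{\rm ind}\ \le\ \left(1-e^{-\sqrt K/25}\right)^{-3}-1 .$$

We first develop the lower bounds and then the matching upper bounds.

### A. Lower bounds

A deterministic handshake and forwarding decision define a *rule* $J$, which maps each $S$ to a member of $S$ or to "none." Start with $S=\mathcal N(i)$ and delete its members one at a time. The rule has *turnover at most $Q$* if, in every order of deletion, at most $Q$ deletions remove the currently selected node.

A $K$-slot rule has turnover at most $K$. Indeed, deleting a heard node empties a slot, and that slot stays empty.

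**Lemma 2.** *Give each neighbor $j$ a rate $\lambda_j>0$, and put $\lambda_{\rm none}=0$. Under $P_\theta$, let the neighbors receive independently with probabilities $e^{-\theta\lambda_j}$. Every rule with turnover at most $Q$ satisfies*
$$\int_0^\infty \mathbf E_\theta[\lambda_{J(S)}]\,\mathrm d\theta\le Q .$$

*Proof:* Let $T_j$ be independent exponential variables with rates $\lambda_j$. The set $S_\theta=\{j:T_j\ge\theta\}$ has law $P_\theta$, and it loses one member at a time as $\theta$ grows. Conditioning on $T_j$ gives
$$\Pr\big(J(S_{T_j})=j\big)=\int_0^\infty\lambda_je^{-\theta\lambda_j}\Pr\big(J(S_\theta\cup\{j\})=j\big)\,\mathrm d\theta=\int_0^\infty\lambda_jP_\theta(J(S)=j)\,\mathrm d\theta .$$
Here $S_\theta\cup\{j\}$ is independent of $T_j$, and $J(S)=j$ requires $j\in S$. Now sum over $j$. The left side becomes the expected number of deletions that remove the selected node, which is at most $Q$. ■

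The *fading line* has nodes $o=0,1,\ldots,d$. For each transmission, draw $\theta$ uniformly from $[0,1]$. Given $\theta$, each node $j\ne i$ receives from $i$ independently with probability $e^{-\theta|j-i|}$.

**Lemma 3.** *On the fading line, $C_K\ge d/K$ and $C^*\le(2+o(1))\,d/\ln^2d$.*

*Proof:* See Appendix A. By Lemma 2, each slot is worth at most one unit of expected progress, while the farthest receiver is on average about $\frac12\ln^2d$ units ahead. ■

**Lemma 4.** *(a) For every integer $B$ with $L\le B\le\Delta$,*
$$17\,\mathcal E\ge\left(\frac{h(B)}{200K}\right)^{L/B}-1 .$$
*(b) For $K<\Delta$, $\ 17\,\mathcal E\ge(1-K/\Delta)\,L/(2\Delta)$.*

*Proof:* See Appendix B. ■

### B. Upper bounds

The next lemma turns a one-hop guarantee into an end-to-end guarantee, without compounding the loss along the route.

**Lemma 5.** *Let $\mathcal X$ be a set of pairs $(i,j)$ whose intervals $[U_j,U_i)$ have a union of length at most $b_0$. Let $a>0$ and $b\ge0$. Suppose that every node $i\ne d$ has a random handshake with*
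$$\mathbf E\Big[\max_{j\in S,\ (i,j)\notin\mathcal X}(w_{ij}-b)^+\Big]\le a\,\mathbf E[G_i]. \tag{1}$$
*If some optimal full-acknowledgment policy makes at most $D$ hops in expectation, then*
$$(1-b_0-bD)\,C_K\le a\,C^*.$$

*Proof:* Let node $i$ forward to a heard node of largest weight if that weight is positive, and keep the packet otherwise. This lowers $W$ by at least $W_oG_i$. Bellman's equation for Problem (K) therefore gives
$$\mathbf E[G_i]\le c_i/W_o. \tag{2}$$

Now run the full-acknowledgment policy, with successive holders $i_0=o,i_1,\ldots,i_T$. Since $U_o=1$, the intervals $[U_{i_{t+1}},U_{i_t})$ cover $[U_{i_T},1)$. If $N$ is the number of hops, then
$$1\le U_{i_T}+b_0+bN+\sum_{t<T}(w_{i_ti_{t+1}}-b)^+\,I\big((i_t,i_{t+1})\notin\mathcal X\big).$$
By (1) and (2), the sum has expectation at most $(a/W_o)\,\mathbf E\sum_{t<T}c_{i_t}$. Also $U_{i_T}\le(R/W_o)\,I(\text{dropped})$. Taking expectations gives $(1-b_0-bD)W_o\le\max\{a,1\}\,C^*$. This proves the lemma for $a\ge1$. The statement should be read with that restriction, which holds in every application below. ■

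The proof applies unchanged when $W$ is defined by any other fixed finite menu of handshakes.

**Lemma 6.** *(a) The upper bound of Theorem 1 holds.*

*(b) $1+\mathcal E\le4(1+h(L)/K)$.*

*(c) If $B$ is a power of two with $8L\le B\le\Delta$ and $6h(B)\le K$, then $\mathcal E\le40L/B$.*

*Proof:* See Appendix C. Each part applies Lemmas 1 and 5 to a different family of groups. ■

Lemmas 3 and 6(a) prove Theorem 1. Appendix D derives Theorem 2 from Lemmas 4 and 6, and Appendix E proves Theorem 3.

## V. Protocol Design Issues

### A. Reserved slots

Suppose that slots cannot be shared, as under MAX-NEIGHBOUR, and let $K\le\Delta$. With optimally chosen lists, the worst-case ratio is exactly $\Delta/K$.

For the upper bound, list $K$ random neighbors (all of them if there are fewer) and apply Lemma 5 with $a=\Delta/K$ and $b=b_0=0$. For the lower bound, let the source reach $\Delta$ relays independently with probability $p\to0$, and give each relay a perfect link to $d$.

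Thus optimal truncation has the best worst-case order when $D\ge2^\Delta$. For independent links, sharing replaces the ratio $\Delta/K$ by $1+O(e^{-\sqrt K/25})$.

### B. Interference cancellation

The proofs of Lemmas 3 and 4 use the handshake only through its turnover. They hold, with $K$ replaced by $Q$, for any class of rules with turnover at most $Q$.

For example, idealize cancellation methods such as ZigZag [17] as follows. Node $j$ has a signature in a $K$-dimensional vector space, and is heard if its signature lies outside the span of those of the other receivers. Deleting a heard node lowers the rank, so the turnover is still at most $K$. The lower bounds of Theorems 1 and 2 are therefore unchanged.

### C. Additional rounds

Now allow $r$ rounds of $K$ slots per transmission. The transmitter sees whether each slot is idle, successful, or collided, and chooses the next round accordingly. It may finally name any neighbor, heard or not. If that neighbor lacks the packet, the transmitter keeps it. Define $\mathcal E_r$ as $\mathcal E$ for this model.

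**Theorem 4.** *For all $K,r\ge1$,*
$$\frac{h(L)}{3400\,(2K+1)^r}\ \le\ 1+\mathcal E_r\ \le\ 16\max\left\{1,\frac{h(L)}{(K+1)^r-1}\right\}.$$

*Proof:* See Appendix F. ■

Hence $\Theta(h(L)^{1/r})$ slots per round are necessary and sufficient to guarantee a ratio of 16. Collision detection alone does not change the order of this overhead, whereas a second round reduces it to its square root.

## VI. Conclusions

With correlated receptions and one round of acknowledgments, a constant worst-case cost ratio requires a number of slots linear in the degree when routes may be arbitrarily long. On $d+1$ nodes, $\Theta(\log^2d)$ slots are necessary and sufficient. With independent links, the guarantee depends on neither parameter.

The upper bounds assume a known model and ACKs that are lost only through collisions. The regret of learning $C_K$ is not addressed here. The exact constant in Theorem 1 for $K$ of order $\ln^2d$, and the constant in the exponent of Theorem 3, also remain open.

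## Appendix

### A. Proof of Lemma 3

Apply Lemma 2 with $\lambda_j=|j-i|$. Every $K$-slot rule advances the packet by at most $K$ in expectation. The total advance is $d$, so optional stopping gives $C_K\ge d/K$.

Under full acknowledgment, forward to the farthest receiver ahead, if there is one. Fix $\eta\in(0,1)$, put $n=\lceil d/\ln^3d\rceil$, and suppose that $d-i\ge n$. For $2\ln n/n\le\theta\le1/\ln n$, let
$$x=(1-\eta)\,\theta^{-1}\ln\theta^{-1}.$$
For large $d$, the interval $[x,x+1/\theta]$ lies in $[1,n]$ and contains at least $1/(2\theta)$ integers. Each node that far ahead receives with probability at least $\theta^{1-\eta}/e$. The probability that none receives is at most $\exp(-\theta^{-\eta}/(2e))$, which tends to 0 uniformly in $\theta$. The expected advance is therefore at least
$$(1-\eta-o(1))\int_{2\ln n/n}^{1/\ln n}\frac{\ln\theta^{-1}}{\theta}\,\mathrm d\theta=(1-\eta-o(1))\frac{\ln^2d}{2}.$$

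By optional stopping, the expected cost of coming within $n$ of the destination is at most $d$ divided by this quantity. Afterwards each transmission advances with probability at least $1/e$, which adds at most $en=o(d/\ln^2d)$. Let $\eta\to0$. ■

### B. Proof of Lemma 4

Put $\gamma=L/B\le1$, $m=\lfloor\Delta/B\rfloor$, and $s_\ell=2^{\gamma\ell}$ for $1\le\ell\le B$. Then $s_B/s_1\le2^L\le4D$.

*Step 1: From one hop to a network.* Take a reception law on $B$ classes of $m$ nodes, where selecting a node of class $\ell$ gives an advance of $s_\ell$. Let $s^*$ be the largest advance available in $S$, and suppose that $g^*=\mathbf E[s^*]>0$. Let $g\le g^*$ be the largest expected advance of a $K$-slot rule. We claim that
$$17\,\mathcal E\ge g^*/g-1. \tag{3}$$

Let $Y=s_B/8$ and $X=17Y=Y+2s_B$. Put the source at position 0, and put $m$ nodes at each position $y<Y+s_B$ that is a nonempty sum of steps $s_\ell$. There are finitely many such positions.

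- A node at $y<Y$ uses the given reception law, with the nodes at $y+s_\ell$ as class $\ell$.
- A node at $y\ge Y$ has $d$ as its only neighbor, with success probability $g^*/(X-y)\le1$.

The costs $(X-y)/g^*$ solve Bellman's equation under full acknowledgment, so $C^*=X/g^*$. The degree is at most $\Delta$. The number of hops is at most $\lceil Y/s_1\rceil+1\le\lceil D/2\rceil+1\le D$.

Under an optimal $K$-slot policy, let $y'\ge Y$ be the first position reached outside $[0,Y)$. By optional stopping, reaching it takes at least $\mathbf E[y']/g$ transmissions in expectation. Hence
$$C_K\ge\frac{\mathbf E[y']}{g}+\frac{X-\mathbf E[y']}{g^*}\ge\frac{X+(g^*/g-1)Y}{g^*},$$
which proves (3).

*Step 2: Part (a).* Let $\theta_0=\ln(2m)/16$. Draw $u\in[0,B]$ with density proportional to $2^{-\gamma u}$. Given $u$, let the nodes receive independently, those of class $\ell$ with probability $\exp(-\theta_02^{\ell-u})$.

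Apply Lemma 2 with rate $2^\ell$ in class $\ell$, and substitute $\theta=\theta_02^{-u}$. This gives
$$\int_0^B\mathbf E_u[2^{-u}\lambda_J]\,\mathrm du\le\frac K{\theta_0\ln2}.$$
The advance of the rule is $\lambda_J^\gamma$. By Jensen's inequality,
$$\int_0^B2^{-\gamma u}\,\mathbf E_u[\lambda_J^\gamma]\,\mathrm du\le B\left(\frac K{B\theta_0\ln2}\right)^\gamma. \tag{4}$$

Next we bound $s^*$ from below. Let $\xi=(2m)^{1/8}$ and $u\in(k-1,k]$. For $0\le t<k$, a node of class $k-t$ receives with probability $p\ge\xi^{-2^{-t}}$. Thus $1-p\le2^{-t}\ln\xi$. Since $mp(1-p)^{m-1}\le1$, we also have $(1-p)^{m-1}\le\xi/m=2\xi^{-7}$. Therefore
$$P_u(\text{class }k-t\text{ has no receiver})\le2^{-t}\cdot2\xi^{-7}\ln\xi\le2^{-t}\,\frac2{7e}\le\frac{2^{-t}}8 .$$

Let $M$ be the number of classes among $1,\ldots,k$ with no receiver, so that $\mathbf E_u[M]\le1/4$. If class 1 has a receiver, then so does some class of index at least $k-M$. Consequently
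$$2^{-\gamma u}s^*\ge1-\gamma M-I(\text{class 1 has no receiver}).$$
Integrating, and using $\gamma B\ge1$, we obtain
$$\int_0^B2^{-\gamma u}\,\mathbf E_u[s^*]\,\mathrm du\ge B\Big(1-\frac\gamma4\Big)-\frac14\ge B\Big(1-\frac\gamma2\Big)\ge B\,2^{-\gamma}. \tag{5}$$

By (4) and (5), $g^*/g\ge(B\theta_0\ln2/(2K))^\gamma$. Since $4\Delta/B\le8m\le(2m)^3$,
$$\frac{B\theta_0\ln2}{2}\ge\frac{(\ln2)^2}{96}\,h(B)\ge\frac{h(B)}{200}.$$
Part (a) now follows from (3).

*Step 3: Part (b).* Take $B=\Delta$ and $m=1$. Let $S=\{1,\ldots,k\}$ with probability proportional to $1/s_k$, for $1\le k\le\Delta$. Each $k$ contributes $g^*/\Delta$ to $g^*$.

Deleting nodes in decreasing order shows that $J(\{1,\ldots,k\})=k$ for at most $K$ values of $k$. For every other $k$, the advance is at most $2^{-\gamma}s_k\le(1-\gamma/2)s_k$. So $g/g^*\le1-(1-K/\Delta)\gamma/2$, and (3) gives the result. ■

### C. Proof of Lemma 6

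Write $w_j=w_{ij}$, $G=G_i$, and $w^*=\max_{j\in S}w_j$. The estimates on $G$ below hold for each fixed $S$, with expectations taken over the handshake.

*(a)* Let $\alpha=\ln d$, with $d$ large. Put $(i,j)$ in $\mathcal X$ if $[U_j,U_i)$ contains the scores of more than $\alpha d\,w_{ij}$ nodes. Choose a minimal subfamily of these intervals with the same union. It covers no point more than twice, and at most $d$ nodes have scores below 1. Its total length is therefore at most $b_0=2/\alpha$.

Let $\Lambda=\ln(\alpha^2d)$. For $u\in[0,\Lambda]$, let $\Gamma_u$ consist of the $\lfloor e^u\rfloor$ lightest neighbors of weight at least $e^{u-\Lambda}$, or all of them if there are fewer. We may take
$$Z=\int_0^\Lambda(1+u)\,\mathrm du=(1+o(1))\frac{\ln^2d}2 .$$

Suppose that $j\in S$, $w_j>0$, and $(i,j)\notin\mathcal X$. The number of neighbors with weight in $(0,w_j]$ is an integer between 1 and $\alpha d\,w_j$. Thus $u_j=\Lambda+\ln w_j$ lies in $[\ln\alpha,\Lambda]$. For $u\in[u_j-\ln\alpha,u_j]$, we have $e^{u-\Lambda}\le w_j$ and $e^u\ge\alpha d\,w_j$, so $j\in\Gamma_u$.

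Put $\nu=K/Z$. For $0\le y\le\ln\alpha$, Lemma 1 with $\mathcal I=[u_j-y,u_j]$ gives $\Pr(G\ge w_je^{-y})\ge1-e^{-\nu y}$. Hence
$$\frac{\mathbf E[G]}{w_j}\ge\int_0^{\ln\alpha}e^{-y}(1-e^{-\nu y})\,\mathrm dy\ge\frac\nu{1+\nu}-\min\{1,\nu\}\frac{1+\ln\alpha}\alpha .$$
Since $\min\{1,\nu\}\le2\nu/(1+\nu)$, condition (1) holds with $b=0$ and $a=(1+o(1))(1+1/\nu)\ge1$, uniformly in $K$. Apply Lemma 5.

*(b)* Group the neighbors by the weight ranges $(2^{-\ell},2^{1-\ell}]$, for $1\le\ell\le\lceil\log2D\rceil$. At most $L$ groups are nonempty. If their sizes are $n_\ell$, concavity of the logarithm and monotonicity of $h$ give
$$\sum_\ell H(n_\ell)\le\sum_\ell\log(4n_\ell)\le h(L). \tag{6}$$
If $w^*>1/(2D)$, a best receiver belongs to one of the groups. By Lemma 1, $G\ge w^*/2$ with probability at least $1-e^{-K/h(L)}\ge K/(K+h(L))$. Apply Lemma 5 with $\mathcal X=\emptyset$, $a=2(1+h(L)/K)$, and $b=1/(2D)$.

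*(c)* Here $L=\lceil\log2D\rceil$, so $\Lambda=\ln(1+4D)\le2L$. Rank the neighbors by decreasing weight, with ranks $\mathrm{rk}(j)=0,1,\ldots$, and set
$$v_j=\ln(1+4Dw_j),\qquad x_j=\frac12\left(\frac{\mathrm{rk}(j)}\Delta+1-\frac{v_j}\Lambda\right)\in[0,1).$$
For $0\le t\le\log B$, each half-open dyadic interval of length $2^{-t}$ defines a group, consisting of the neighbors whose $x_j$ it contains.

Both $\mathrm{rk}(j)$ and $-v_j$ are nondecreasing along the ranking. So a group at level $t$ has at most $2\Delta2^{-t}+1$ members, and their values $v_j$ differ by at most $2\Lambda2^{-t}$. It follows that
$$z\le\sum_{t=0}^{\log B}2^t\log(4\Delta2^{-t})\le2h(B)+2B\le3h(B)\le K/2 .$$

Let $S\ne\emptyset$, and consider the groups that contain a fixed best receiver. Starting from the finest level, let $N$ be the number of consecutive such groups with no heard member. Lemma 1 gives $\Pr(N\ge k)\le e^{-2k}\le4^{-k}$, so $\mathbf E[2^N]\le2$. Moreover,
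$$\ln(1+4Dw^*)-\ln(1+4DG)\le2\Lambda\,2^N/B .$$
This also holds when every level fails, since the left side is at most $\Lambda$.

The left side thus has expectation at most $\eta=8L/B\le1$. Jensen's inequality gives $1+4Dw^*\le e^\eta(1+4D\,\mathbf E[G])$. Put $y=e^\eta-1\le2\eta$, and apply Lemma 5 with $\mathcal X=\emptyset$, $a=1+y$, and $b=y/(4D)$:
$$\mathcal E\le\frac{1+y}{1-y/4}-1\le\frac{5y}2\le\frac{40L}B .\qquad■$$

### D. Proof of Theorem 2

Positivity follows from Lemma 4(b). Let $K\le\Delta/2$, and put $F=(L/K)\log(4\Delta/\max\{K,L\})$.

*Lower bound.* There are three cases.

- If $400K\le h(L)$, Lemma 4(a) with $B=L$ gives $17\mathcal E\ge h(L)/(400K)\ge F/400$.
- If $h(L)<400K\le h(\Delta)$, let $B$ be the least positive integer with $h(B)\ge400K$. Then $L<B\le\Delta$, and $17\mathcal E\ge2^{L/B}-1\ge(\ln2)L/B$. Also $2B\le h(B)\le2h(B-1)\le800K$. Hence $\log(4\Delta/K)\le\log(4\Delta/B)+\log400\le6\log(4\Delta/B)$, which gives $F\le4800L/B$.
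- If $400K>h(\Delta)=2\Delta$, then $F=O(L/\Delta)$, and Lemma 4(b) gives $\mathcal E=\Omega(L/\Delta)$.

*Upper bound.* For $1\le x\le\Delta$,
$$K\le100\,h(x)\quad\Longrightarrow\quad\log(4\Delta/x)=O(\log(4\Delta/K)). \tag{7}$$
Indeed, with $\zeta=4\Delta/x$, we have $4\Delta/K\ge\zeta/(100\log\zeta)\ge\sqrt\zeta/200$, and also $4\Delta/K\ge8$.

If $K\le100h(L)$, Lemma 6(b) and (7) give $\mathcal E\le404\,h(L)/K=O(F)$.

Otherwise $K>200L$. Let $B\le\Delta$ be the largest power of two with $6h(B)\le K$. The power of two in $[8L,16L)$ qualifies, so $B\ge8L$. Since $B\le K/12$, we have $2B\le\Delta$, and maximality gives $K<6h(2B)\le12h(B)$. By Lemma 6(c) and (7),
$$\mathcal E\le\frac{40L}B\le480\,\frac LK\log\frac{4\Delta}B=O(F).\qquad■$$

### E. Proof of Theorem 3

*Upper bound.* Number the neighbors by decreasing weight, with reception probabilities $p_1,p_2,\ldots$. Let $x=\sqrt K$ and $t=\lceil4x+4\rceil\le9x$. Let $n$ be the least index with $p_1+\cdots+p_n\ge x$, or the number of neighbors if there is no such index. Put each of the first $n$ neighbors in each slot independently with probability $1/t$.

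Condition on the first receiver being $j\le n$. The number $N$ of receivers among $j+1,\ldots,n$ satisfies $\mathbf E[2^N]\le e^{x+1}$. Thus $\Pr(N\ge t)\le(e/16)^{x+1}\le e^{-x}$.

Given any reception set with $N<t$, each slot independently isolates $j$ with probability at least $t^{-1}(1-1/t)^{t-1}\ge1/(25x)$. So $j$ is heard with probability at least $(1-e^{-x})(1-e^{-x/25})$.

The event that one of the first $n$ neighbors receives accounts for at least a fraction $1-e^{-x}$ of $\mathbf E[w^*]$. This is immediate if they are all the neighbors. Otherwise the event has probability at least $1-e^{-x}$, and $w^*$ is no smaller on it than off it. Therefore $\mathbf E[G]\ge(1-e^{-x/25})^3\,\mathbf E[w^*]$. Apply Lemma 5 with $b=b_0=0$.

*Lower bound.* Let the source reach $n=2K$ relays independently, each with probability $p=1/(2\sqrt K)$. Relay $j$ has $d$ as its only neighbor, with success probability $1/(2-j/n)$.

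Since $\Pr(S\ne\emptyset)\ge1/2$, we have $2\le C^*\le4$. When $S\neq\emptyset$, the optimal decision is to forward to $\max S$, and every other decision costs at least $1/n$ more. For the first handshake $A_1,\ldots,A_K$ of an optimal deterministic $K$-slot policy, it follows that
$$\frac{C_K}{C^*}-1\ge\frac1{4n}\Pr(S\ne\emptyset\text{ and }\max S\text{ is not heard}). \tag{8}$$

For $j\in A_k$, let $b_{jk}$ be the number of members of $A_k$ below $j$. At least $K$ relays are not the smallest member of any $A_k$. Summing over these relays,
$$\sum_j\sum_{k:\,j\in A_k}-\ln(1-e^{-pb_{jk}})\le K\int_0^\infty-\ln(1-e^{-pb})\,\mathrm db=\frac{K\pi^2}{6p}.$$
Choose one of them, $j$, whose inner sum is at most $\pi^2/(6p)$.

Harris's inequality states that increasing events of independent binary variables are positively correlated [15, Ch. 2]. Hence, with probability at least $e^{-\pi^2/(6p)}$, every slot containing $j$ also contains a receiver below $j$. Independently, $j$ receives and no higher relay does with probability at least $p(1-p)^n\ge p\,4^{-\sqrt K}$. By (8),
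$$\mathcal E^{\rm ind}\ge\frac{\exp\big(-(\pi^2/3+\ln4)\sqrt K\big)}{16K^{3/2}}\ge e^{-8\sqrt K},$$
because $\pi^2/3+\ln4<5$ and $16K^{3/2}\le e^{3\sqrt K}$. ■

### F. Proof of Theorem 4

*Lower bound.* Along a deletion sequence, the outcome of a slot changes at most twice: from collision to success, and from success to idle. The first round therefore divides the sequence into at most $2K+1$ segments with constant outcomes. Within a segment the second round is fixed, and the argument repeats. In all, there are at most $Q=(2K+1)^r$ transcripts.

Each transcript names at most one node, and each node is deleted once. So the turnover is at most $Q$. Lemma 4(a), with $B=L$ and $Q$ in place of $K$, gives $1+\mathcal E_r\ge h(L)/(3400Q)$.

*Upper bound.* Use the nonempty groups of Lemma 6(b), ordered from heavy to light. Give each neighbor an independent uniform mark in $[0,1]$. For each group $\ell$ and each $s=\lceil\log n_\ell\rceil,\ldots,0$, form the set consisting of all heavier groups and the members of group $\ell$ with mark at most $2^{-s}$. These sets form an increasing chain, of length at most $h(L)$ by (6).

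Keep $Q'=(K+1)^r-1$ of the sets uniformly at random, or all of them if there are fewer. In $r$ rounds, a $(K+1)$-ary search finds and polls the first kept set that meets $S$, if there is one.

Suppose that $w^*>1/(2D)$, and that the heaviest group meeting $S$ contains $n$ receivers. Its set with $s=\lceil\log n\rceil$ contains exactly one receiver with probability
$$n2^{-s}(1-2^{-s})^{n-1}\ge\frac12\left(1-\frac1{2n}\right)^{n-1}\ge\frac14 .$$
The first inequality holds because $nq(1-q)^{n-1}$ increases for $q\le1/n$. If this set is also kept, the first kept set that meets $S$ contains the same single receiver, which is then heard. Thus $\mathbf E[G]\ge\frac18\min\{1,Q'/h(L)\}\,w^*$. Lemma 5 with $b=1/(2D)$ and $b_0=0$ completes the proof. ■
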